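\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbY}{\mathbb{Y}}
\newcommand{\bbV}{\mathbb{V}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Provably Trainable Encoders for Unrolled Phaseless Imaging with Deterministic Forward Maps and Randomly Perturbed Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove exact recovery and training guarantees for imaging from intensity-only measurements when the forward map is deterministic and the decoding prior has arbitrary trained weights. The worst case of this problem is neither identifiable nor tractable, so we use a smoothed model. The images are generated by a fixed Lipschitz decoder with a $k$-dimensional code, plus a Gaussian affine map of relative size $\tau$. We require the forward map, acting on this perturbation, to have stable rank at least $k\tau^{-4}$, up to a complexity factor which for ReLU decoders is linear in the depth and otherwise logarithmic. With high probability, a recurrent network with one linear encoder is then a global contraction. It recovers every image in the range of the perturbed decoder, from any initial value and at a geometric rate, and it is stable under noise. This covers one-dimensional Fourier intensities at any sufficiently large set of frequencies. Given the decoder, the encoder can be learned without knowing the perturbation: $O(k\tau^{-4}/\delta)$ noiseless pairs of codes and intensities give any prescribed accuracy on a new image with probability $1-\delta$. For Fourier data, the exponent four in the number of measurements is optimal among algorithms that access the decoder through subexponentially many evaluations.
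\end{abstract}

\section{Introduction}
\subsection{Motivation and Prior Art}
\IEEEPARstart{A}{n} imaging system that records only intensities needs redundant data or prior information to make up for the lost phase. A learned decoder supplies such information by describing each image with a short code. In applications, the forward map is dictated by the physics and the decoder by the training set. Neither is a Gaussian matrix, and a useful recovery theory has to accept both as given. Existing results fall into three categories.

The first category gives algorithms for random forward maps. Wirtinger Flow (WF)~\cite{wf} is the basic example. Hand, Leong and Voroninski~\cite{hlv} reach a sample complexity proportional to the code dimension, up to depth and logarithmic factors, when the forward map and all decoder weights are Gaussian. Their conditions on the layer widths were relaxed in~\cite{drz,cocola}. Trained weights are allowed in~\cite{shah}, at the cost of Gaussian measurements, a good initial value and an oracle that projects onto the range of the decoder. This oracle is a strong assumption, since inverting a ReLU network is NP-hard~\cite{lei}.

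The second category treats Fourier data and trained weights, but provides no algorithm. Bendory, Dym, Edidin and Suresh~\cite{bdes} prove that the power spectrum determines the output of a ReLU network up to sign, once the last layer is sufficiently wide and generically perturbed. Amir, Bendory, Dym and Edidin~\cite{abde} prove that the inverse map is Lipschitz, with an unspecified constant.

The third category seeks deterministic sufficient conditions. Yonel and Yazici~\cite{yy} derive convergence of WF from a concentration bound on the spectral matrix. Kazemi, Yonel and Yazici~\cite{kyy} unroll WF in the code space of a decoder, add a learned encoder, and prove convergence under a range-restricted form of that bound together with conditions on the networks. They observe that Gaussian phase retrieval is the same as one-dimensional Fourier phase retrieval with a linear Gaussian decoder. They propose to extend this phenomenon to arbitrary forward maps and nonlinear decoders, with fewer measurements than pixels. Two gaps remain. Their concentration bound cannot hold in that regime (Section~\ref{sec:background}), and they leave open whether training finds a network that works.

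\subsection{Our Approach and Its Advantages}
We show that the decoder in the observation of~\cite{kyy} does not have to be Gaussian. A small Gaussian component is enough, and the rest of the decoder may be arbitrary. This is a smoothed analysis in the sense of~\cite{st}, with the affine perturbations that are customary in embedding theory~\cite{syc}. Let $k$ be the code dimension and $\tau$ the relative size of the perturbation. There are three main results.
\begin{itemize}
\item \emph{Recovery.} Suppose that the stable rank of the forward map on the perturbation exceeds $k\tau^{-4}$, up to the complexity factor in~\eqref{eq:sample}. Then, with high probability, an unrolled network with a linear encoder converges globally for all images of the perturbed decoder (Theorem~\ref{th:main}). It needs no initialization and no projection oracle.
\item \emph{Optimality.} With fewer than a constant times $k\tau^{-4}$ Fourier intensities, any algorithm that uses the decoder as a black box needs exponentially many evaluations in the worst case (Theorem~\ref{th:lower}).
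\item \emph{Training.} A layerwise gradient rule learns the encoder from pairs of codes and intensities. It never sees the perturbation separately from the trained weights. For noiseless data, the size of the training set does not depend on the target accuracy, the number of pixels or the size of the decoder (Theorem~\ref{th:train}).
\end{itemize}
We also treat a perturbation without offset, for noiseless data and unit-norm codes (Theorem~\ref{th:linear}). For a perturbed last affine layer, as in~\cite{abde}, we obtain a dimension-free stability constant and a reduction of imaging to projection onto the prior (Theorem~\ref{th:last}).

The scope is limited in three ways. The true image must be close to the range of the \emph{perturbed} decoder. We train the encoder and take the decoder as given. Finally, our layers modify the WF update, for a reason explained in Section~\ref{sec:background}.

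Several ingredients have earlier sources. Correlating with a weak random pattern is the principle of spread-spectrum watermarking~\cite{cox}. The offset acts as a weak reference wave, as in affine phase retrieval~\cite{gswx}. Gaussian integration by parts is used to linearize observations in~\cite{pv}, and large intensities are suppressed in~\cite{cc}. Iterating a learned linear map of the residual is the supervised descent method~\cite{sdm}. The training proof combines the perceptron argument~\cite{novikoff} with training on the network's own trajectories~\cite{dagger}.

\subsection{Notation and Organization of the Paper}
Images and codes are real. Complex images are covered by stacking their real and imaginary parts and replacing the forward map $F$ by $[F,\mathrm{i}F]$. We identify $\C^M$ with $\R^{2M}$. The symbol $\|\cdot\|$ denotes the Euclidean norm, or the operator norm on real vectors, and $\|\cdot\|_F$ is the Frobenius norm. Moduli and square roots of vectors are entrywise. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

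Section~\ref{sec:problem} states the model and Section~\ref{sec:net} describes the network. Section~\ref{sec:found} introduces our sufficient condition. Section~\ref{sec:rec} contains the recovery guarantees, and Section~\ref{sec:train} treats training. Section~\ref{sec:concl} concludes. The theorems are proved in the Appendix.

\section{Problem Statement}\label{sec:problem}
\subsection{The Phase Retrieval Problem}
Let $F\in\C^{M\times N}$ be a known forward map, $\bbY$ the closed unit ball of $\R^k$, and $\calH:\bbY\to\R^N$ a decoder. We call $d\in[0,\infty)^M$ \emph{$\nu$-accurate for the code $y^*$} if
\begin{equation}\label{eq:data}
\big\|\sqrt d-|F\calH(y^*)|\big\|\le\nu .
\end{equation}
The parameter $\nu$ accounts for both noise and model error. The task is to recover $y^*$, and hence the image $\calH(y^*)$.

\subsection{Perturbed Decoding Priors}
Fix a Lipschitz map $\calH_0:\bbY\to\R^N$, such as a trained network. Fix also a matrix $S\in\R^{N\times n}$ with $FS\neq0$, which sets the size and spatial covariance of the perturbation. The decoder is
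\begin{equation}\label{eq:model}
\calH(y)=\calH_0(y)+S(Wy+w),
\end{equation}
where $W\in\R^{n\times k}$ and $w\in\R^n$ have independent standard Gaussian entries. They are drawn once, after $\calH_0$ is fixed. In network terms,~\eqref{eq:model} adds a weak skip connection from the code to the output. Define
\begin{equation}
\tau=\|FS\|_F,\qquad r=\|FS\|_F^2/\|FS\|^2 .
\end{equation}
After scaling $F$, we assume throughout that
\begin{equation}\label{eq:norm}
F\calH_0\text{ is $1$-Lipschitz},\qquad \|F\calH_0(0)\|\le1,\qquad \tau\le1 .
\end{equation}
Thus $\tau$ is the relative size of the perturbation at the detector. The stable rank $r$ counts the effectively independent measurements.

Our main example is the \emph{Fourier setting}. Choose any distinct integers $0<f_1,\dots,f_M<N/2$, and put $F_{mj}=\sqrt{2/N}\,e^{-2\pi\mathrm{i}f_mj/N}$. The matrix $O=[\re F^T,\im F^T]$ has orthonormal columns, $FO=[I,\mathrm{i}I]$, and $\|F\|=1$. Take $S=\tau O/\sqrt{2M}$. Then $\|S\|_F=\|FS\|_F=\tau$ and $r=2M$.

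\subsection{Complexity of the Decoder}
Let $\bbV\subset\C^M$ consist of the values $F\calH_0(y)$ and the derivatives $F\nabla\calH_0(y)h$ with $\|h\|\le1$, wherever the latter exist. By~\eqref{eq:norm}, $\bbV$ lies in the ball of radius $2$. Let $\calN$ be the least size of a $c_0\tau^4$-net of $\bbV$. Our requirement is that, for some number $D$,
\begin{equation}\label{eq:sample}
D\ge k\log(2/\tau)+\log\calN,\qquad r\ge C_0\,\tau^{-4}\log(2/\tau)\,D .
\end{equation}
The absolute constants $c_0$ and $C_0$ are fixed in the Appendix.

Suppose that $\calH_0$ is a ReLU network with $K\ge1$ hidden layers of width at most $Q$. Each layer cuts each affine cell into at most $(Q+1)^k$ cells. Hence $\bbV$ lies in $(Q+1)^{kK}$ real subspaces of dimension at most $k+1$. The volume bound for nets then allows
\begin{equation}\label{eq:relu}
D=C\big(kK\log(Q+1)+k\log(2/\tau)\big).
\end{equation}
If instead the Jacobian of $F\calH_0$ is $\mu$-Lipschitz, a net of the pairs $(y,h)$ allows $D=Ck\log((2+\mu)/\tau)$.

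\section{Network Architecture}\label{sec:net}
\subsection{RNN Structure}
Write the $m$th row of $FS$ as $\tau\sqrt{\omega_m}\,a_m^T$ with $\|a_m\|=1$, so that $\sum_m\omega_m=1$. Measurements with $\omega_m=0$ are discarded. For an absolute constant $R\ge1$, fixed in the Appendix, define
\begin{equation}
\psi(\zeta)=R^2\big(1-e^{-|\zeta|^2/(2R^2)}\big),\qquad
\calS(d)_m=\sqrt{\omega_m}\,\psi\big(\sqrt{d_m/\omega_m}\big).
\end{equation}
The map $\calS$ saturates large intensities, and it is $R$-Lipschitz as a function of $\sqrt d$. Put $s(y)=\calS(|F\calH(y)|^2)$.

The recurrent neural network (RNN) has $L$ layers that share one \emph{encoder} $G\in\R^{k\times M}$:
\begin{equation}\label{eq:rnn}
y^{(l)}=\Pi_{\bbY}\Big(y^{(l-1)}+G\big[\calS(d)-s(y^{(l-1)})\big]\Big),\qquad l=1,\dots,L .
\end{equation}
Here $\Pi_{\bbY}(y)=y/\max(1,\|y\|)$. The estimated image is $\calH(y^{(L)})$.

\subsection{An Explicit Encoder}
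Multiplying a row of $F$ by a unimodular number does not change the data. We may therefore assume that $a_m^Ta_m$ is real and nonnegative. This means that
\begin{equation}\label{eq:rot}
\re a_m\perp\im a_m,\qquad \alpha_m:=\|\re a_m\|^2\in[1/2,1].
\end{equation}
Let $b_m=W^T\re a_m$ and $\kappa=\sum_m\omega_m\alpha_m^2e^{-\alpha_m/2}$. Note that $\kappa\ge e^{-1/4}/4>1/6$. We define $G_\star$ as the matrix whose $m$th column is
\begin{equation}\label{eq:enc}
\frac{\sqrt{\omega_m}}{\kappa\tau^2}\,\sin\big(\ip{\re a_m}{w}\big)\,b_m .
\end{equation}
A WF layer multiplies the intensity residual by the current field, and back-projects through the Jacobian of $F\calH$. With $G_\star$, the residual still comes from the full decoder. The field and the Jacobian come from the perturbation alone.

\section{Theoretical Foundations}\label{sec:found}
\subsection{Background}\label{sec:background}
The guarantee in~\cite{kyy} assumes that every image $\rho$ in the range of the decoder satisfies
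\begin{equation*}
\Big\|\tfrac1MF^H\operatorname{diag}(|F\rho|^2)F-\rho\rho^H-\|\rho\|^2I\Big\|\le\delta\|\rho\|^2
\end{equation*}
in the spectral norm on $\C^N$, with $\delta<1/2$. If $M<N$ and $\rho\ne0$, testing on a unit vector in $\ker F$ gives $\delta\ge1$. The compressive regime therefore needs a different condition.

Descent on the data misfit also remains unreliable in our model. Take $\calH_0(y)=\ip{y}{e_1}\rho_0$ with $\|F\rho_0\|=1$, and let $y^*=e_1/2$. Whenever $\|FS[w,W]\|\le C\tau$, the amplitude misfit is at most $C\tau$ at $-y^*$. On the hyperplane $e_1^\perp$ it is at least $1/2-C\tau$. For small $\tau$ there is thus a local minimum in the wrong half of $\bbY$, however large $M$ is.

\subsection{A Sufficient Condition in the Encoded Space}
\begin{condition}\label{cond}
For all $y,y'\in\bbY$,
\begin{equation*}
\big\|G[s(y)-s(y')]-(y-y')\big\|\le\tfrac18\|y-y'\| .
\end{equation*}
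\end{condition}

\begin{lemma}\label{lem:contract}
If $G$ satisfies Condition~\ref{cond} and $d$ is $\nu$-accurate for $y^*$, then~\eqref{eq:rnn} gives
$\|y^{(l)}-y^*\|\le8^{-l}\|y^{(0)}-y^*\|+2R\|G\|\nu$ for every $y^{(0)}\in\bbY$.
\end{lemma}
\begin{IEEEproof}
The projection is nonexpansive and $\|\calS(d)-s(y^*)\|\le R\nu$. Hence
$\|y^{(l)}-y^*\|\le\frac18\|y^{(l-1)}-y^*\|+R\|G\|\nu$. Iterating proves the claim.
\end{IEEEproof}

\section{Recovery Guarantees}\label{sec:rec}
\subsection{Main Results}
\begin{theorem}\label{th:main}
Let $F$, $S$ and $\calH_0$ satisfy~\eqref{eq:norm} and~\eqref{eq:sample}, and let $\calH$ be given by~\eqref{eq:model}. With probability at least $1-e^{-D}$, the encoder $G_\star$ satisfies Condition~\ref{cond}, and
\begin{equation}\label{eq:bounds}
\|G_\star\|\le C\tau^{-2},\qquad \|FS[w,W]\|\le C\tau .
\end{equation}
On this event, for all $y^*,y^{(0)}\in\bbY$ and all data that are $\nu$-accurate for $y^*$, the network~\eqref{eq:rnn} with $G=G_\star$ satisfies
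\begin{equation}\label{eq:rate}
\|y^{(l)}-y^*\|\le8^{-l}\|y^{(0)}-y^*\|+C\tau^{-2}\nu .
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:main}.\end{IEEEproof}

The map $\calH_0$ need not be injective, and it may be hard to invert. Its images may place all their energy on a single measurement.

\begin{corollary}\label{cor}
In the Fourier setting, let $\calH_0$ be a $1$-Lipschitz ReLU network with $K$ hidden layers of width at most $Q$, and with $\|\calH_0(0)\|\le1$. Suppose that
\begin{equation*}
M\ge C\tau^{-4}\log^2(2/\tau)\,kK\log(Q+1).
\end{equation*}
With probability at least $1-e^{-k}$, we have $\sup_y\|\calH(y)-\calH_0(y)\|\le C\tau$, and the network with $G=G_\star$ recovers every image of $\calH$ from $\nu$-accurate data with error at most $C(8^{-L}+\tau^{-2}\nu)$.
\end{corollary}

For the converse, we call an algorithm \emph{black-box} if it is given $F,S,W,w,d$ and can otherwise only query the decoder. A query returns the value and derivatives of $\calH$ at a chosen point. Queries may be adaptive and randomized, and all other computation is free. This class contains~\eqref{eq:rnn} and WF in the code space. It also contains any network trained on examples, if each example is counted as a query.

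\begin{theorem}\label{th:lower}
In the Fourier setting, let $k\ge C$ and $M\le ck\tau^{-4}$. There are a random ReLU decoder $\calH_0$ and a random code $y^*$, independent of each other and of $(W,w)$, with the following properties. The decoder always satisfies~\eqref{eq:norm} and $\log\calN\le Ck\log(2/\tau)$. Given noiseless data, every black-box algorithm that makes at most $e^{k/16}$ queries returns an image $\hat\rho$ with
\begin{equation*}
\Pr\big(\|\hat\rho-\calH(y^*)\|\ge c\big)\ge1/4 .
\end{equation*}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:lower}.\end{IEEEproof}

For these decoders, Theorem~\ref{th:main} applies once $M\ge Ck\tau^{-4}\log^2(2/\tau)$. The two bounds therefore agree up to $\log^2(2/\tau)$. The decoders have exponentially many neurons. If $y^*$ may depend on $\calH_0$, as it may in Theorem~\ref{th:main}, then one hidden neuron suffices for the lower bound.

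\subsection{Sketch of Proof for Theorem~\ref{th:main}}
The $m$th intensity contains the cross term $2\re\big(\overline{(FSw)_m}(FSWy)_m\big)$. This term is linear in the code and has relative size $\tau^2$. Two Gaussian integrations show that correlation with~\eqref{eq:enc} isolates it: the mean of $G_\star s(y)$ is a scalar multiple of $y$, whatever $\calH_0$ is. For large $R$, the scalar is close to $1$ and varies slowly.

A contraction requires control of the Jacobian as well as the value. We show that, before division by $\tau^2$, the Jacobian fluctuates by about $\sqrt{D/r}$ uniformly over $\bbY$. Comparing this with $\tau^2$ gives~\eqref{eq:sample}. The measurements are dependent, so concentration is applied to the entries of $[w,W]$. This is where the stable rank enters.

\subsection{Other Perturbation Models}
The offset $w$ can be removed if the network is given a spectral initialization. A sign ambiguity then appears, as the case $\calH_0=0$ shows. For a unit vector $p\in\R^k$, let $G_p$ have columns
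$\sqrt{\omega_m}\,(\kappa\tau^2)^{-1}\sin(\ip{b_m}{p})(I-pp^T)b_m$.

\begin{theorem}\label{th:linear}
Assume~\eqref{eq:norm} and~\eqref{eq:sample}, and let $\calH(y)=\calH_0(y)+SWy$. With probability at least $1-e^{-D}$, the following holds for every unit vector $y^*$ and $d=|F\calH(y^*)|^2$. Let $p_0$ be a leading unit eigenvector of
\begin{equation*}
Y=\sum_m\sqrt{\omega_m}\,\calS(d)_m\,b_mb_m^T .
\end{equation*}
Run~\eqref{eq:rnn} with $G=G_{y^{(l-1)}}$ in layer $l$. For one of the two initial values $\pm p_0$, we have $\|y^{(l)}-y^*\|\le2^{-l-1}$ for all $l$.
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:linear}.\end{IEEEproof}

One can also perturb the last layer of a network without adding a connection. Let $\bbX$ be a closed subset of the unit ball of $\R^Q$ that lies in $P$ subspaces of dimension at most $k+1$. One example is the rescaled range of the hidden layers of a ReLU network, with $P\le(Q+1)^{kK}$. Another is the set of $k$-sparse vectors in the ball, with $P=\binom Qk$. For a standard Gaussian $W\in\R^{n\times Q}$, consider the images
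\begin{equation*}
\rho(x)=(U+SW)x+(u+Sw),\qquad x\in\bbX .
\end{equation*}
Define $s$, $G_\star$ and $\nu$-accuracy as before, with $\rho$ in place of $\calH$.

\begin{theorem}\label{th:last}
Let $\|FU\|\le1$, $\|Fu\|\le1$ and $\tau\le1$. Suppose that $D\ge k\log(2/\tau)+\log P$ and $r\ge C\tau^{-4}\log(2/\tau)D$. With probability at least $1-e^{-D}$, both of the following hold.
\begin{enumerate}
\item For all $x,x'\in\bbX$,
\begin{equation*}
c\tau^2\|x-x'\|\le\big\||F\rho(x)|-|F\rho(x')|\big\|\le C\|x-x'\| .
\end{equation*}
\item Run~\eqref{eq:rnn} with $G_\star$ and with a nearest-point map onto $\bbX$ in place of $\Pi_{\bbY}$. For all $x^*,x^{(0)}\in\bbX$ and all data that are $\nu$-accurate for $x^*$,
\begin{equation*}
\|x^{(l)}-x^*\|\le4^{-l}\|x^{(0)}-x^*\|+C\tau^{-2}\nu .
\end{equation*}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:last}.\end{IEEEproof}

Part 1 is a quantitative counterpart of the ReLU result of~\cite{abde}, under a stronger requirement on the number of measurements. In Part 2, the projection is an oracle for general networks. For sparse vectors it is hard thresholding followed by rescaling.

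\subsection{Key Outcomes}
\paragraph{The role of the perturbation}
Treating the perturbation as model error in~\eqref{eq:rate} gives no information about the images of $\calH_0$. This cannot be avoided, since distinct images of $\calH_0$ may have identical intensities.

\paragraph{Perturbing the instrument}
In two cases the image class can be left untouched. Suppose first that the code is a linear function of the image, so that $y=E\calH_0(y)$ for a matrix $E$. Then $F\calH(y)=(F+FSWE)\calH_0(y)+FSw$. Theorem~\ref{th:main} now recovers the original images through an instrument with a weak, known, random affine distortion. Theorem~\ref{th:last} with $U=I$ and $u=0$ has the same interpretation, with $\bbX$ as the image class.

\paragraph{Requirements on the forward map}
In Corollary~\ref{cor}, the frequencies are arbitrary and may be consecutive. There are no masks, no oversampling and no incoherence assumption on the images. The required $M$ does not depend on $N$.

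\section{Training}\label{sec:train}
\subsection{Learning the Encoder}
Formula~\eqref{eq:enc} uses $W$ and $w$. A user who is handed $\calH$ does not know them. We now learn an encoder using only the ability to evaluate $\calS$ and $s$, together with training pairs $(y_t,d_t)$, $t=1,\dots,T$. If the distribution of the codes is known, noiseless pairs can be simulated.

Fix a tolerance $\varepsilon\in(0,1)$, set $L=\lceil\log_2(1/\varepsilon)\rceil$, and start from $G=0$. For each pair in turn, run~\eqref{eq:rnn} on $d_t$ from $y^{(0)}=0$. At layer $l$, form
\begin{equation*}
e=y_t-y^{(l-1)},\qquad \sigma=\calS(d_t)-s(y^{(l-1)}).
\end{equation*}
At the first layer, if any, where $\|e-G\sigma\|>\frac12\max(\|e\|,\varepsilon)$, make the update
\begin{equation}\label{eq:update}
G\leftarrow G+\frac{(e-G\sigma)\sigma^T}{2\|\sigma\|^2}
\end{equation}
and move to the next pair. This is a normalized gradient step on the squared error $\|e-G\sigma\|^2$ of that layer. Let $G^{[t]}$ be the encoder after $t$ pairs.

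\begin{theorem}\label{th:train}
Assume the event of Theorem~\ref{th:main}. Suppose that each $d_t$ is $\nu$-accurate for $y_t$ and that $\varepsilon\ge C\tau^{-2}\nu$.
\begin{enumerate}
\item On any sequence of pairs, at most $Ck\tau^{-4}$ updates occur.
\item Let the training pairs and a test pair $(y^*,d)$ be drawn independently from any one distribution on $\nu$-accurate pairs. Choose $G$ uniformly from $G^{[0]},\dots,G^{[T-1]}$. Then the network started at $y^{(0)}=0$ satisfies
\begin{equation*}
\Pr\big(\|y^{(L)}-y^*\|>\varepsilon\big)\le\frac{Ck}{\tau^4T}.
\end{equation*}
The probability is over the training pairs, the choice of $G$ and the test pair.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:train}.\end{IEEEproof}

For noiseless data, higher accuracy costs more layers but no more training pairs. The guarantee for the learned encoder is distributional, while that for $G_\star$ is uniform. The proof uses only Condition~\ref{cond} and norm bounds. The rule therefore also succeeds for an unperturbed decoder, provided that some encoder satisfies the condition.

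\subsection{Computational Complexity}
One layer needs one evaluation of $\calH$, one multiplication by $F$ and $O(kM)$ further operations. It needs no derivative of the decoder. Reconstruction to accuracy $\varepsilon$ from noiseless data uses $O(\log(1/\varepsilon))$ layers. Training uses at most $TL$ layer evaluations, and each update costs $O(kM)$ operations.

\section{Conclusion}\label{sec:concl}
A small random affine component makes phaseless imaging with a trained decoder tractable, for any deterministic forward map that satisfies the stable rank bound~\eqref{eq:sample}. The reconstruction network is a global contraction, and its encoder can be learned. For Fourier data, the dependence on the size of the perturbation is optimal for black-box methods, up to logarithms. We have not optimized the constants or run numerical experiments. Guarantees for learning the decoder itself remain open.

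\appendices
\section{Proofs of the Theoretical Results}
Put $A=FS/\tau$, so that $\|A\|_F=1$ and $\|A\|=r^{-1/2}$. Let $Z\in\R^{n\times q}$ be standard Gaussian. We use two known inequalities. Chevet's inequality~\cite[Sec.~8.7]{vershynin} gives
\begin{equation}\label{eq:chevet}
\E\|AZ\|\le C\big(\|A\|_F+\sqrt q\,\|A\|\big).
\end{equation}
The Maurey--Pisier inequality~\cite[Thm.~2.2]{pisier} gives, for locally Lipschitz $\Phi$ and $j\ge2$,
\begin{equation}\label{eq:pisier}
\|\Phi(Z)-\E\Phi(Z)\|_{L_j}\le C\sqrt j\,\big\|\,\|\nabla\Phi(Z)\|_F\big\|_{L_j}.
\end{equation}

Let $\theta=(v,p,x,h,z,z')$, where $v,p,x,h\in\R^q$ have norm at most $2$ and $z,z'\in\bbV$. Define
\begin{equation*}
\beta_m(v)=\re(a_m^TZv),\qquad
\zeta_m=\frac{z_m}{\sqrt{\omega_m}}+\tau a_m^TZx,\qquad
\eta_m=\frac{z'_m}{\sqrt{\omega_m}}+\tau a_m^TZh .
\end{equation*}
Set $\chi_m=(\beta_m(p),\zeta_m,\eta_m)\in\R^5$. For $f:\R^5\to\R$, let
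\begin{equation*}
X_f(\theta)=\sum_m\omega_m\,\beta_m(v)\,f(\chi_m).
\end{equation*}
For a sequence $\xi=(\xi_m)$, write $|\xi|_\omega^2=\sum_m\omega_m\|\xi_m\|^2$. Observe that $|(a_m^TZx)_m|_\omega=\|AZx\|$.

\subsection{A Uniform Deviation Bound}
\begin{lemma}\label{lem:dev}
Let $f$ be continuously differentiable, with $|f(\chi)|+\|\nabla f(\chi)\|\le1+\|\chi\|$. Let $0<\epsilon\le1/e$, and suppose that $\bbV$ has an $\epsilon^2$-net of size $\calN$. Assume that
\begin{equation*}
\ell\ge q\log(1/\epsilon)+\log\calN,\qquad r\ge\epsilon^{-2}\log(1/\epsilon)\,\ell .
\end{equation*}
With probability at least $1-e^{-\ell}$, we have $\|AZ\|\le C$ and $\sup_\theta|X_f(\theta)-\E X_f(\theta)|\le C\epsilon$.
\end{lemma}
\begin{IEEEproof}
Set $j=20\ell$ and $\Gamma=1+\|AZ\|$. The variable $\Gamma$ is $r^{-1/2}$-Lipschitz in $Z$, and $q\le\ell\le r$. By~\eqref{eq:chevet} and~\eqref{eq:pisier}, $\|\Gamma\|_{L_j}\le C$. Also, $|(1+\|\chi_m\|)_m|_\omega\le C\Gamma$ whenever all six components of $\theta$ have norm at most $2$.

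\emph{Truncation.} Put $t_0=4\sqrt{\log(1/\epsilon)}$. Let $\bar\beta_m(v)$ be $\beta_m(v)$ clipped to $[-t_0,t_0]$, and define
\begin{equation*}
\bar X=\sum_m\omega_m\bar\beta_m(v)f(\chi_m),\qquad \Delta(v)=|\beta(v)-\bar\beta(v)|_\omega .
\end{equation*}
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:trunc}
|X_f-\bar X|\le C\Gamma\Delta(v).
\end{equation}
Each $\beta_m(v)$ is centered Gaussian with variance at most $4$. Hence
\begin{equation*}
\E\Delta(v)^2\le\int_0^\infty4t\,e^{-(t_0+t)^2/8}\,dt\le16e^{-t_0^2/8}=16\epsilon^2 .
\end{equation*}
In particular, $\E|X_f-\bar X|\le C\epsilon$. The variable $\Delta(v)$ is $2r^{-1/2}$-Lipschitz in $Z$, so~\eqref{eq:pisier} gives $\|\Delta(v)\|_{L_j}\le C\epsilon$. It is also $\Gamma$-Lipschitz in $v$.

\emph{A fixed parameter.} If $\beta(v)$ and $\chi$ vary with velocities $\dot\beta$ and $\dot\chi$, then $\bar X$ varies at a rate of at most
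\begin{equation}\label{eq:velocity}
\sum_m\omega_m\big(|\dot\beta_m|+t_0\|\dot\chi_m\|\big)(1+\|\chi_m\|)
\le Ct_0\Gamma\big(|\dot\beta|_\omega+|\dot\chi|_\omega\big).
\end{equation}
A velocity $\dot Z$ produces $|\dot\beta|_\omega+|\dot\chi|_\omega\le Cr^{-1/2}\|\dot Z\|_F$. Thus $\|\nabla_Z\bar X\|_F\le Ct_0\Gamma r^{-1/2}$ almost everywhere, and~\eqref{eq:pisier} gives
\begin{equation*}
\|\bar X-\E\bar X\|_{L_j}\le Ct_0\sqrt{j/r}\le C\epsilon .
\end{equation*}

\emph{All parameters.} A velocity $\dot\theta$ produces $|\dot\beta|_\omega+|\dot\chi|_\omega\le C\Gamma\|\dot\theta\|$. By~\eqref{eq:velocity}, $\bar X$ is $Ct_0\Gamma^2$-Lipschitz in $\theta$ on the product of the balls of radius $2$. Consequently, $\E\bar X$ is $Ct_0$-Lipschitz there.

Take an $\epsilon^2$-net for each component of $\theta$. The product net has at most $(1+4\epsilon^{-2})^{4q}\calN^2\le e^{16\ell}$ points. By Markov's inequality, a variable exceeds $e$ times its $L_j$ norm with probability at most $e^{-j}$. Therefore, outside an event of probability $3e^{16\ell-20\ell}\le e^{-\ell}$, we have $\Gamma\le C$, and
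\begin{equation*}
\Delta(v)\le C\epsilon,\qquad|\bar X-\E\bar X|\le C\epsilon
\end{equation*}
at all points of the net. Since $t_0\epsilon^2\le C\epsilon$, the Lipschitz bounds extend both inequalities to every $\theta$. Combining them with~\eqref{eq:trunc} and $\E|X_f-\bar X|\le C\epsilon$ completes the proof.
\end{IEEEproof}

\subsection{Expectations}
Let $X_1$ and $X_2$ be the sums $X_f$ for
\begin{equation*}
f_1(\beta,\zeta,\eta)=\sin(\beta)\,\ip{\nabla\psi(\zeta)}{\eta},\qquad f_2(\beta,\zeta,\eta)=\beta\,\psi(\zeta).
\end{equation*}
Put $\kappa'=\sum_m\omega_m\alpha_m^2\ge1/4$ and $\lambda(x,z)=\sum_m\omega_m\alpha_m\E\psi(\zeta_m)$. Define
\begin{align*}
I_1&=\kappa\tau^2\big(\ip vh\ip px+\ip vx\ip ph\big),\\
I_2&=\lambda(x,z)\ip vp+\kappa'\tau^2\ip vx\ip px .
\end{align*}

\begin{lemma}\label{lem:mean}
Let $\|p\|=1$. Then $|\E X_2-I_2|\le C\tau^2/R$. If also $v\perp p$, then $|\E X_1-I_1|\le C\tau^2/R$. Here $C$ does not depend on $R$.
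\end{lemma}
\begin{IEEEproof}
Let $\partial$ denote differentiation along the real axis of $\C$. We have $\partial^2\psi(0)=1$, and by scaling, $\partial^2\psi$ is $C/R$-Lipschitz. By~\eqref{eq:rot}, $\im\zeta_m$ is independent of the process $\beta_m(\cdot)$. Moreover, $\E[\beta_m(v)\beta_m(x)]=\alpha_m\ip vx$.

Two Gaussian integrations by parts give
\begin{equation*}
\E[\beta_m(v)\beta_m(p)\psi(\zeta_m)]=\alpha_m\ip vp\,\E\psi(\zeta_m)+\tau^2\alpha_m^2\ip vx\ip px\,\E\partial^2\psi(\zeta_m).
\end{equation*}
Since $\sum_m\omega_m\E|\zeta_m|\le\|z\|+\|x\|\le4$, the claim for $X_2$ follows.

For $X_1$, write $\beta_m=\beta_m(p)$ and consider
\begin{equation*}
\Theta(x,z)=\sum_m\omega_m\E\big[\beta_m(v)\sin(\beta_m)\psi(\zeta_m)\big].
\end{equation*}
By dominated convergence, $\E X_1$ is the derivative of $\Theta$ in the direction $(h,z')$. Since $v\perp p$, integration by parts gives
\begin{equation*}
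\Theta(x,z)=\tau\ip vx\sum_m\omega_m\alpha_m\E\big[\sin(\beta_m)\,\partial\psi(\zeta_m)\big].
\end{equation*}
The variable $\zeta_m-\tau\ip px\beta_m$ is independent of $\beta_m$, and $\E\sin\beta_m=0$. Inside the expectation, we may therefore subtract the value of $\partial\psi$ at that variable. The fundamental theorem of calculus yields $\Theta=\tau^2\ip vx\ip px\,\gamma(x,z)$, where
\begin{equation*}
\gamma(x,z)=\sum_m\omega_m\alpha_m\int_0^1\E\Big[\beta_m\sin(\beta_m)\,\partial^2\psi\big(\zeta_m-t\tau\ip px\beta_m\big)\Big]dt .
\end{equation*}
We have $\E[\beta_m\sin\beta_m]=\alpha_me^{-\alpha_m/2}$, so $\gamma(0,0)=\kappa$. The Lipschitz bound on $\partial^2\psi$, together with $\sum_m\sqrt{\omega_m}|z_m-\tilde z_m|\le\|z-\tilde z\|$, gives
\begin{equation*}
|\gamma(x,z)-\gamma(\tilde x,\tilde z)|\le\frac CR\big(\|x-\tilde x\|+\|z-\tilde z\|\big).
\end{equation*}
Hence $\Theta-\kappa\tau^2\ip vx\ip px$ is $C\tau^2/R$-Lipschitz on the set $\|x\|,\|z\|\le3$. Differentiating in the direction $(h,z')$ proves the claim.
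\end{IEEEproof}

We now fix the constants. Choose $R$ so that both errors in Lemma~\ref{lem:mean} are at most $\tau^2/100$. The functions $f_1$ and $f_2$ satisfy the hypothesis of Lemma~\ref{lem:dev} after division by $CR^2$. Take $\epsilon=c_1\tau^2$, with $c_1\le1/e$ so small that the resulting deviations of $X_1$ and $X_2$ are at most $\tau^2/100$. Put $c_0=c_1^2$.

For $q\le k+1$, condition~\eqref{eq:sample} with a large $C_0$ lets us apply Lemma~\ref{lem:dev} to both functions, with $\ell=CD\ge D+1$. With probability at least $1-e^{-D}$, we obtain $\|AZ\|\le C$ and, for all $\theta$ with $\|p\|=1$,
\begin{align}
|X_1-I_1|&\le\tau^2/50\qquad\text{if }v\perp p,\label{eq:X1}\\
|X_2-I_2|&\le\tau^2/50.\label{eq:X2}
\end{align}

\subsection{Proof of Theorem~\ref{th:main} and Corollary~\ref{cor}}\label{app:main}
Take $Z=[w,W]$. The bound $\|AZ\|\le C$ gives~\eqref{eq:bounds}, because $\|G_\star\|\le\|AW\|/(\kappa\tau^2)$.

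Let $y$ be an interior point of $\bbY$ at which $\calH_0$ is differentiable, and let $v_0,h_0\in\R^k$ be unit vectors. Choose
\begin{equation*}
p=(1,0),\quad x=(1,y),\quad v=(0,v_0),\quad h=(0,h_0),\quad z=F\calH_0(y),\quad z'=F\nabla\calH_0(y)h_0 .
\end{equation*}
Then $s(y)_m=\sqrt{\omega_m}\,\psi(\zeta_m)$, and the derivative of $\zeta_m$ in the direction $h_0$ is $\eta_m$. Therefore
\begin{equation*}
\ip{v_0}{G_\star\nabla s(y)h_0}=\frac{X_1}{\kappa\tau^2},\qquad \ip{v_0}{h_0}=\frac{I_1}{\kappa\tau^2}.
\end{equation*}
By~\eqref{eq:X1}, $\|G_\star\nabla s(y)-I\|\le1/(50\kappa)\le1/8$. By Rademacher's theorem, this holds almost everywhere. The map $y\mapsto G_\star s(y)-y$ is Lipschitz and $\bbY$ is convex, so its Lipschitz constant is at most $1/8$. This is Condition~\ref{cond}, and Lemma~\ref{lem:contract} gives~\eqref{eq:rate}.

For the corollary, use~\eqref{eq:relu} and $r=2M$. Since $F$ is an isometry on the range of $S$, we have $\|S[w,W]\|\le C\tau$. Thus $\calH$ is within $C\tau$ of $\calH_0$ and is $C$-Lipschitz. The image error follows from~\eqref{eq:rate}.\hfill\IEEEQED

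\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}
\emph{Construction.} A cap $\{y:\ip y{y_0}\ge1/2\}$ on the unit sphere has normalized measure at most $e^{-k/8}$. A greedy choice therefore gives $J=\lceil e^{k/8}\rceil$ unit vectors $y_1,\dots,y_J$ with pairwise inner products at most $1/2$. The sets
\begin{equation*}
\bbY_j=\{y\in\bbY:\ip y{y_j}\ge7/8\}
\end{equation*}
are disjoint, since $\|y_i+y_j\|\le\sqrt3<7/4$ for $i\neq j$.

Let $g_1,\dots,g_J$ be independent standard complex Gaussian vectors in $\C^M$. If $\|g_j\|^2\le10M$, let $\rho_j$ be the vector in the range of $O$ with $F\rho_j=g_j/\sqrt{10M}$. Otherwise let $\rho_j=0$. Define
\begin{equation*}
\calH_0(y)=\sum_{j=1}^J\max\big(\ip y{y_j}-7/8,\,0\big)\,\rho_j .
\end{equation*}
This map is $1$-Lipschitz and vanishes at $0$. The set $\bbV$ lies in $J$ segments of length at most $2$, so $\calN\le CJ\tau^{-4}$. Let $y^*=y_{j^*}$, with $j^*$ uniform. The answer to a query depends on $g_j$ only if the query lies in $\bbY_j$.

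\emph{A comparison run.} Write $g=g_{j^*}$, and put
\begin{equation*}
\xi=8\sqrt{10M}\,FS(Wy^*+w),\qquad \phi=\frac{g+\xi}{8\sqrt{10M}} .
\end{equation*}
By Markov's inequality, $F\calH(y^*)=\phi$ except with probability at most $1/10$. Each $\xi_m$ is centered complex Gaussian with variance $1280\tau^2$.

Run the algorithm a second time, with the same internal randomness, on the data $\tilde d=|\phi|^2$. Answer its queries using a decoder in which $g_{j^*}$ is replaced by a fresh copy. This decoder is independent of $(j^*,g,W,w)$. Let $\tilde\rho$ be the output, and let $\pi$ be the probability that the second run queries $\bbY_{j^*}$. Except with probability at most $1/10+\pi$, the two runs coincide and $F\calH(y^*)=\phi$.

\emph{The correct set is rarely queried.} Let $g_0$ be a standard complex Gaussian number. For $a\in\C$, let $\mathsf P_a$ be the law of $|g_0+a|^2$. It is also the law of $|g_0+ae^{\mathrm{i}\vartheta}|^2$, where $\vartheta$ is an independent uniform angle. The density of $g_0+ae^{\mathrm{i}\vartheta}$ relative to that of $g_0$ is
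\begin{equation*}
\Lambda(\zeta)=\E_\vartheta\exp\big(2\re(\bar\zeta ae^{\mathrm{i}\vartheta})-|a|^2\big).
\end{equation*}
A Gaussian integral gives
\begin{equation*}
\E\Lambda(g_0)^2=\E_\vartheta e^{2|a|^2\cos\vartheta}=\sum_{i\ge0}\frac{|a|^{4i}}{(i!)^2}\le e^{|a|^4}.
\end{equation*}
By data processing and Jensen's inequality, $\mathrm{KL}(\mathsf P_a\|\mathsf P_0)\le|a|^4$.

Compare the second run with a null experiment in which $\tilde d$ is formed with $\xi=0$. Conditional on $(j^*,W,w)$, the entries of $\tilde d$ are independent. The divergence between the two experiments is therefore at most $\sum_m\E|\xi_m|^4\le CM\tau^4$. In the null experiment the queries are independent of $j^*$, so they meet $\bbY_{j^*}$ with probability at most $e^{k/16}/J\le e^{-k/16}$. Data processing for this event gives
\begin{equation*}
\pi k/16-\log2\le CM\tau^4 .
\end{equation*}
Under the hypotheses of the theorem, $\pi\le1/10$.

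\emph{The second run is inaccurate.} Reflect each $\phi_m$ across the line $\R\xi_m$, and call the result $\phi^\circ$. Given $(j^*,W,w)$, this operation preserves the law of $\phi$, and it does not change $\tilde d$. Hence $(\tilde\rho,\phi)$ and $(\tilde\rho,\phi^\circ)$ have the same law.

The variable $320M\|\phi-\phi^\circ\|^2$ is chi-squared with $M$ degrees of freedom. For $t\le1/e$, it is less than $tM$ with probability at most $(et)^{M/2}$. Thus $\Pr(\|\phi-\phi^\circ\|<2c)\le1/10$ for a small absolute constant $c$. Outside this event, $F\tilde\rho$ cannot be at distance less than $c$ from both $\phi$ and $\phi^\circ$. It follows that $\Pr(\|F\tilde\rho-\phi\|<c)\le11/20$. Since $\|F\|=1$,
\begin{equation*}
\Pr\big(\|\hat\rho-\calH(y^*)\|<c\big)\le\tfrac1{10}+\tfrac1{10}+\tfrac{11}{20}=\tfrac34 .
\end{equation*}

For the variant with one neuron, keep only the term $j^*$ in $\calH_0$, and answer the queries of the second run with $\calH_0=0$. The rest of the argument is unchanged.\hfill\IEEEQED

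\subsection{Proof of Theorem~\ref{th:linear}}\label{app:linear}
Take $Z=W$. With $x=y^*$ and $z=F\calH_0(y^*)$, we have $X_2=v^TYp$. By~\eqref{eq:X2},
\begin{equation*}
\|Y-\lambda(x,z)I-\kappa'\tau^2y^*{y^*}^T\|\le\tau^2/50 .
\end{equation*}
Comparing the Rayleigh quotients of $p_0$ and $y^*$ gives $\ip{p_0}{y^*}^2\ge1-1/(25\kappa')\ge21/25$. Hence one of $\pm p_0$ is within $1/2$ of $y^*$.

Next apply~\eqref{eq:X1} with $x=y$, $z=F\calH_0(y)$ and $z'=F\nabla\calH_0(y)h$. As in Appendix~\ref{app:main}, we find that, for every unit vector $p$, the map
\begin{equation*}
y\mapsto G_ps(y)-\ip py(I-pp^T)y
\end{equation*}
is $\frac18$-Lipschitz on $\bbY$.

Suppose that the current iterate $p$ is a unit vector with $\Delta=\|p-y^*\|\le1/2$. Put $y_\perp=(I-pp^T)y^*$. Before projection, the next iterate is within $\Delta/8$ of $p+\ip p{y^*}y_\perp$. Moreover,
\begin{equation*}
p+\ip p{y^*}y_\perp-y^*=\big(1-\ip p{y^*}\big)(p-y_\perp).
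\end{equation*}
This vector has norm at most $\Delta^2/\sqrt2$, because $1-\ip p{y^*}=\Delta^2/2$. The new error is therefore at most $\Delta^2/\sqrt2+\Delta/8\le\Delta/2$. The step is orthogonal to $p$, so the projection returns a unit vector. Induction completes the proof.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{th:last}}\label{app:last}
Consider the sum of any three of the $P$ subspaces. Let the columns of $B$ be an orthonormal basis of this sum, which has dimension $q\le3k+3$. Apply Theorem~\ref{th:main} to the decoder $y\mapsto UBy+u$ and the standard Gaussian matrix $WB$. The corresponding encoder is $B^TG_\star$. The corresponding set $\bbV$ lies in a subspace of dimension at most $q+1$. We may therefore use the parameter $D'=CD\ge4D$ in~\eqref{eq:sample}.

A union bound over the triples has failure probability at most $P^3e^{-D'}\le e^{-D}$. Otherwise, for every triple, we have $\|B^TG_\star\|\le C\tau^{-2}$, $\|FSWB\|\le C\tau$, and
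\begin{equation}\label{eq:restricted}
\big\|B^T\big(G_\star[s(x)-s(x')]-(x-x')\big)\big\|\le\tfrac18\|x-x'\|
\end{equation}
for all $x,x'$ in the unit ball of the range of $B$. Part 1 follows, because $\calS$ is $R$-Lipschitz in the amplitudes.

For Part 2 we use the usual argument for projections onto a union of subspaces~\cite{blumensath}. Let $x$ be the current iterate, let $\tilde x=x+G_\star[\calS(d)-s(x)]$, and let $x^+$ be a point of $\bbX$ nearest to $\tilde x$. Expanding $\|x^+-\tilde x\|^2\le\|x^*-\tilde x\|^2$ gives
\begin{equation*}
\|x^+-x^*\|^2\le2\ip{x^+-x^*}{\tilde x-x^*}.
\end{equation*}
Choose $B$ so that its range contains $x$, $x^+$ and $x^*$. By~\eqref{eq:restricted},
\begin{equation*}
\|x^+-x^*\|\le2\|B^T(\tilde x-x^*)\|\le\tfrac14\|x-x^*\|+C\tau^{-2}\nu .
\end{equation*}
Iterating proves the claim.\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{th:train}}\label{app:train}
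Consider an update. Put $\Delta=\max(\|e\|,\varepsilon)$, $g=e-G\sigma$ and $g_\star=e-G_\star\sigma$. Condition~\ref{cond},~\eqref{eq:bounds} and the lower bound on $\varepsilon$ give
\begin{equation*}
\|g_\star\|\le\tfrac18\|e\|+R\|G_\star\|\nu\le\tfrac14\Delta<\tfrac12\|g\| .
\end{equation*}
Since $(G_\star-G)\sigma=g-g_\star\ne0$, we have $\sigma\ne0$, so the update is well defined. By~\eqref{eq:norm} and~\eqref{eq:bounds}, the map $s$ is $C$-Lipschitz. Hence $\|\sigma\|\le C\|e\|+R\nu\le C\Delta$. The updated encoder $G^+$ satisfies
\begin{align*}
\|G_\star-G^+\|_F^2
&=\|G_\star-G\|_F^2-\frac{\ip g{g-g_\star}}{\|\sigma\|^2}+\frac{\|g\|^2}{4\|\sigma\|^2}\\
&\le\|G_\star-G\|_F^2-\frac{\|g\|^2}{4\|\sigma\|^2}
\;\le\;\|G_\star-G\|_F^2-c .
\end{align*}
The initial value of this squared distance is $\|G_\star\|_F^2\le k\|G_\star\|^2\le Ck\tau^{-4}$. This proves Part 1.

If a pair causes no update, then every layer satisfies
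\begin{equation*}
\|y^{(l)}-y_t\|\le\tfrac12\max\big(\|y^{(l-1)}-y_t\|,\varepsilon\big).
\end{equation*}
The final error is then at most $\max(2^{-L},\varepsilon)=\varepsilon$. The pair $(y_t,d_t)$ is independent of $G^{[t-1]}$ and has the same law as the test pair. The probability that $G^{[t-1]}$ fails on the test pair is therefore at most the probability of an update at step $t$. Averaging over $t$ and applying Part 1 proves Part 2.\hfill\IEEEQED

\begin{thebibliography}{99}
\bibitem{wf} E.~J. Cand\`es, X.~Li, and M.~Soltanolkotabi, ``Phase retrieval via Wirtinger flow: Theory and algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~4, 2015.
\bibitem{hlv} P.~Hand, O.~Leong, and V.~Voroninski, ``Compressive phase retrieval: Optimal sample complexity with deep generative priors,'' arXiv:2008.10579, 2020.
\bibitem{drz} C.~Daskalakis, D.~Rohatgi, and M.~Zampetakis, ``Constant-expansion suffices for compressed sensing with generative priors,'' arXiv:2006.04237, 2020.
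\bibitem{cocola} J.~Cocola, ``Signal recovery with non-expansive generative network priors,'' arXiv:2204.13599, 2022.
\bibitem{shah} V.~Shah, R.~Hyder, M.~S. Asif, and C.~Hegde, ``Provably convergent algorithms for solving inverse problems using generative models,'' arXiv:2105.06371, 2021.
\bibitem{lei} Q.~Lei, A.~Jalal, I.~S. Dhillon, and A.~G. Dimakis, ``Inverting deep generative models, one layer at a time,'' arXiv:1906.07437, 2019.
\bibitem{bdes} T.~Bendory, N.~Dym, D.~Edidin, and A.~Suresh, ``Phase retrieval with semi-algebraic and ReLU neural network priors,'' arXiv:2311.08833, 2023.
\bibitem{abde} T.~Amir, T.~Bendory, N.~Dym, and D.~Edidin, ``The stability of generalized phase retrieval problem over compact groups,'' arXiv:2505.04190, 2025.
\bibitem{yy} B.~Yonel and B.~Yazici, ``A deterministic theory for exact non-convex phase retrieval,'' arXiv:2001.02855, 2020.
\bibitem{kyy} S.~Kazemi, B.~Yonel, and B.~Yazici, ``Unrolled Wirtinger flow with deep decoding priors for phaseless imaging,'' arXiv:2108.01735, 2021.
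\bibitem{st} D.~A. Spielman and S.-H. Teng, ``Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time,'' \emph{J. ACM}, vol.~51, no.~3, 2004.
\bibitem{syc} T.~Sauer, J.~A. Yorke, and M.~Casdagli, ``Embedology,'' \emph{J. Stat. Phys.}, vol.~65, 1991.
\bibitem{cox} I.~J. Cox, J.~Kilian, F.~T. Leighton, and T.~Shamoon, ``Secure spread spectrum watermarking for multimedia,'' \emph{IEEE Trans. Image Process.}, vol.~6, no.~12, 1997.
\bibitem{gswx} B.~Gao, Q.~Sun, Y.~Wang, and Z.~Xu, ``Phase retrieval from the magnitudes of affine linear measurements,'' \emph{Adv. Appl. Math.}, vol.~93, 2018.
\bibitem{pv} Y.~Plan and R.~Vershynin, ``The generalized Lasso with non-linear observations,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~3, 2016.
\bibitem{cc} Y.~Chen and E.~J. Cand\`es, ``Solving random quadratic systems of equations is nearly as easy as solving linear systems,'' \emph{Commun. Pure Appl. Math.}, vol.~70, no.~5, 2017.
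\bibitem{sdm} X.~Xiong and F.~De~la Torre, ``Supervised descent method and its applications to face alignment,'' in \emph{Proc. CVPR}, 2013.
\bibitem{novikoff} A.~B.~J. Novikoff, ``On convergence proofs on perceptrons,'' in \emph{Proc. Symp. Math. Theory of Automata}, 1962.
\bibitem{dagger} S.~Ross, G.~Gordon, and J.~A. Bagnell, ``A reduction of imitation learning and structured prediction to no-regret online learning,'' in \emph{Proc. AISTATS}, 2011.
\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{pisier} G.~Pisier, ``Probabilistic methods in the geometry of Banach spaces,'' in \emph{Probability and Analysis}, Lecture Notes in Math., vol.~1206. Springer, 1986.
\bibitem{blumensath} T.~Blumensath, ``Sampling and reconstructing signals from a union of linear subspaces,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~7, 2011.
\end{thebibliography}

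\end{document}
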